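# Minimax $L_1$ Risk and the Efficiency of the Kernel Estimator with High–Dimensional Spherical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density $f$ on the $d$-dimensional unit sphere is estimated from $n$ observations with the $L_1$ error, under the condition $\|(\Delta/d)^{s/2}f\|_1\le C$. The even integer $s$ and the constant $C$ are fixed, and $d\to\infty$. The minimax risk is found with its exact constant when $\log n\le d^2/(10s)$. For $\log n=o(d^2)$ it is equivalent to $\min\{1,C\tau^{s/2}/(s/2)!\}$, where $\tau=-\frac12\log(1-n^{-2/d})$. Whenever this value is below one, it is attained by an explicit kernel estimator whose smoothing parameter does not depend on $C$. For $(\log n)/d\to\infty$ the exact asymptotic risk of the best kernel estimator is also found, and in this range kernel estimators are asymptotically minimax if and only if $\log n=o(d^2)$. For $\log n>d^2/(10s)$ the minimax risk is determined only up to a factor smaller than $2^s$.

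**Key words and phrases**

exact constant, heat kernel, high dimension, kernel estimator, Laplace operator, $L_1$ error, minimax risk, spherical data.

**AMS subject classifications**

Primary: 62G07. Secondary: 62H11, 62C20.

## 1 Introduction

Suppose that $X_1,\ldots,X_n$, $n\ge2$, are independent random directions with a common density $f$ on $S_d=\{x\in\mathbf R^{d+1}:\|x\|=1\}$, $d\ge2$, and let $\mu_n$ be their empirical measure. Densities and $L_p$ norms are taken with respect to the uniform probability measure $\sigma$. The $L_1$ error does not depend on this normalization. A function $g$ is identified with the measure $g\,d\sigma$, and $\|\nu\|_1$ is the total variation norm of a signed measure $\nu$.

By a kernel we mean an integrable function $K(x'y)$ of the inner product. We write $K\nu(x)=\int K(x'y)d\nu(y)$ and $\|K\|_p=\|K\delta_y\|_p$. Such an operator is symmetric and has norm at most $\|K\|_1$ on every $L_p$. It commutes with other kernels and with the Laplace operator $\Delta$.

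**Definition 1.1** *A kernel estimator is an estimator $K\mu_n$, where $K$ is a nonrandom kernel with $K1=1$. The kernel may take negative values and may depend on $n$ and $d$ in any way.*

This includes the estimators of Hall, Watson and Cabrera (1987) and of Klemelä (n.d., 2000), for every kernel function and smoothing parameter. Klemelä (n.d.) calculated the asymptotic $L_1$ risk at a fixed density for kernels of any even order $s$, and identified the second derivative appearing in the bias as $\Delta/d$. The optimal kernel function proposed there has order $s$ only when $s=2$, and the plug–in rule studied there concerns the $L_2$ error. One is led to ask which kernel and which smoothing parameter are best for the $L_1$ error, and whether some other estimator is better still. These questions are studied here in the minimax sense, for large $d$.

**Definition 1.2** *Let $s=2k\ge2$ be even, $C>0$ and $\Lambda=-\Delta/d$. Let $\mathbf F$ be the set of densities $f$ for which the distribution $\Lambda^kf$ is a measure with $\|\Lambda^kf\|_1\le C$. The minimax risk is*

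$$R=\inf_{\hat f}\sup_{f\in\mathbf F}\mathrm E\|\hat f-f\|_1,$$

*where the infimum is over all estimators with values in $L_1$. The same infimum over kernel estimators is denoted by $R_{\rm ker}$.*

Exact minimax constants are known for the $L_2$ error (Pinsker, 1980) and for the supremum norm (Korostelev and Nussbaum, 1999). In a fixed dimension, minimax bounds for integrated errors are given by Devroye and Györfi (1985), and on the sphere by Klemelä (2003) and Baldi, Kerkyacharian, Marinucci and Picard (2009). We know of no published exact constant for the $L_1$ error over a density class of finite smoothness.

For growing dimension, McDonald (2017) gave rates, without matching constants, for the $L_p$ error with $p\ge2$. Biroli and Mézard (2024) described phase transitions of nonnegative kernel estimators when $(\log n)/d$ is fixed, for particular families of densities and the Kullback–Leibler loss. Lu, Ding, Zhang and Lin (2024) found the Pinsker constant for $L_2$ regression on $S_d$ when $n$ is a power of $d$.

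In Section 2 a kernel of order $s$ is constructed from the heat kernel. In Section 3 it is proved that, when $d\to\infty$ and $(\log n)/d\to\infty$,

$$R_{\rm ker}\sim C_s\,n^{-s/(2s+d)},\qquad C_s=\frac{C}{2^kk!}.$$

Section 4 contains the main results. When $d\to\infty$ and $\log n=o(d^2)$,

$$R\sim\min\left\{1,\ \frac C{k!}\left(\frac12\log\frac1{1-n^{-2/d}}\right)^k\right\}.$$

When $(\log n)/d\to\infty$ and $\log n\le d^2/(10s)$, it is proved that $R\sim C_sn^{-s/(s+d)}$. This exponent differs from the usual one, and kernel estimators cease to be efficient when $\log n$ reaches the order $d^2$. For still larger $n$ the upper and lower bounds do not match, although their ratio does not grow with $d$. No exact constant is claimed for a fixed $d$. Sections 5–9 contain the proofs.

All limits are taken as $d\to\infty$, possibly along a subsequence. The numbers $s$, $C$, $\epsilon$ and $\lambda$ are fixed, while $n$, $t$ and $N$ depend on $d$. We write $a\sim b$ if $a/b\to1$. For nonnegative sequences,

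- $a\preceq b$ means that $a\le e^{o(d)}b$;
- $a\prec b$, or $b\succ a$, means that $a\le e^{-cd}b$ for some $c>0$ and all large $d$.

Powers of $d$ do not affect these two relations. All bounds are uniform in $f\in\mathbf F$.

## 2 The Bias and the Variation of a Kernel of Order $s$

Let $P_t=e^{-t\Lambda}$ be the heat kernel and let $(Y_u)$ be the Brownian motion on $S_d$ with generator $-\Lambda$. If $f\in\mathbf F$, then $P_tf\in\mathbf F$ and $P_tf\to f$ in $L_1$ as $t\to0$. By Fatou's lemma, the maximal risk of an estimator is therefore unchanged if $\mathbf F$ is restricted to infinitely differentiable densities. Define

$$\Gamma_t(x)=\{y\in S_d:x'y\ge e^{-t}\},\qquad v(t)=(1-e^{-2t})^{d/2},\qquad r(t)=\frac{Ct^k}{k!}.$$

If the cap $\Gamma_t(x)$ has geodesic radius $\theta$, then $v(t)=\sin^d\theta$. The first lemma says, among other things, that the mass of $P_t\delta_x$ lies close to the boundary of this cap.

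**Lemma 2.1** *Let $t>0$ be bounded and $0<\epsilon<1$.*

(i) $v(t)/(2d)\le\sigma(\Gamma_t(x))\le v(t)$ *and* $(1-\epsilon)^{d/2}v(t)\le v((1-\epsilon)t)\prec v(t)$.

(ii) *If $Y_0=x$, then outside an event of probability $\prec1$,*
$$e^{-u-\epsilon t}<x'Y_u<e^{-u+\epsilon t}\quad\text{for all }u\le t.$$

(iii) *The truncated kernel $\tilde P_t=\min\{P_t,\,2d/v((1-\epsilon)t)\}$ satisfies $\|P_t-\tilde P_t\|_1\prec1$ and $\|\tilde P_t\|_2^2\le2d/v((1-\epsilon)t)$.*

(iv) $\|\Lambda P_t\|_1\le d/t$ *and* $\|P_t\delta_x-P_t\delta_y\|_1\le d\,t^{-1/2}\arccos(x'y)$.

(v) $\|P_t\|_\infty\le2(1-e^{-t})^{-d}$. *If $t\to0$, then $\|P_t\|_\infty\le(2/t)^{d/2}$ for large $d$.*

**Definition 2.2** *The heat kernel of order $s$ and its associated kernel are*

$$Q_t=\sum_{j=0}^{k-1}\frac{(t\Lambda)^j}{j!}P_t,\qquad V_t=\frac k{t^k}\int_0^tu^{k-1}P_u\,du.$$

The kernel $Q_t$ is the spherical counterpart of the Gaussian–based kernels of Wand and Schucany (1990). The kernel $V_t$ is a probability density.

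**Lemma 2.3** *It holds that*

$$I-Q_t=\frac{t^k}{k!}\Lambda^kV_t,\tag{1}$$

*and thus $\|f-Q_tf\|_1\le r(t)$ for $f\in\mathbf F$. For $0<\epsilon<1$ we can write $Q_t=AP_{(1-\epsilon)t}$, where $A$ is a kernel with $\|A\|_1=O(d^k)$.*

The next lemma is a form of the soft covering lemma of information theory (Wyner, 1975; Han and Verdú, 1993).

**Lemma 2.4** *Let $t$ be bounded and $Nv(t)\succ1$. Let $\xi$ be a random signed measure with $\mathrm E\|\xi\|_1\le2$. Assume that there is a probability measure $\pi$ such that $\mathrm E(\int g\,d\xi)^2\le N^{-1}\int g^2d\pi$ for all bounded $g$. Then $\mathrm E\|P_t\xi\|_1\prec1$ and $\mathrm E\|Q_t\xi\|_1\prec1$, uniformly in $\xi$.*

Let us take $\xi=\mu_n-f$. If $t$ is bounded and $nv(t)\succ1$, then for some $c>0$ and large $d$,

$$\sup_{f\in\mathbf F}\mathrm E\|Q_t\mu_n-f\|_1\le r(t)+e^{-cd}.\tag{2}$$

When $s=2$, the naive estimator can be used instead.

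**Lemma 2.5** *Let $s=2$ and $\hat f(x)=\mu_n(\Gamma_t(x))/\sigma(\Gamma_t(x))$. Then for all $n$, $d$ and $t$,*

$$\sup_{f\in\mathbf F}\mathrm E\|\hat f-f\|_1\le Ct+\left(\frac{2d}{nv(t)}\right)^{1/2}.$$

Equation (1) also produces the least favorable densities. They are made of $N$ bumps $V_t\delta_z$. The number $N$ is chosen so that Lemma 2.4 applies, while most of the mass of the bumps still lies in a negligible set.

**Lemma 2.6** *Let $t$ be bounded and $0<\epsilon<1/3$. Put $N=\lceil1/v((1-\epsilon)t)\rceil$, $\Gamma(z)=\Gamma_{(1-2\epsilon)t}(z)$ and $w=\sigma(\Gamma(z))$. Then $Nv(t)\succ1$, $Nw\prec1$, and for large $d$,*

$$\int_{\Gamma(z)}V_t\delta_z\,d\sigma\ge1-4k\epsilon.$$

These lemmas are proved in Section 5.

## 3 The Risk of the Best Kernel Estimator

For $j=1,2$ put

$$t_j=\tfrac12\,n^{-2/(js+d)},\qquad a_j=r(t_j)=C_s\,n^{-s/(js+d)}.$$

If $(\log n)/d\to\infty$, then $t_j\to0$, and for every $\lambda>0$,

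$$n\,r(\lambda t_j)^j\,v(\lambda t_j)=\lambda^{d/2}e^{o(d)}.\tag{3}$$

**Theorem 3.1** *If $d\to\infty$ and $(\log n)/d\to\infty$, then $R_{\rm ker}\sim a_2$.*

The proof is given in Section 6. No upper bound on $n$ is assumed. The optimal kernel is a truncated form of $Q_t$ with $t=\lambda t_2$, where $\lambda$ is allowed to decrease to one sufficiently slowly. When $s=2$, Lemma 2.5 and equation (3) show that the naive estimator with this choice of $t$ is also optimal.

## 4 The Minimax Risk

Let $\tau=-\frac12\log(1-n^{-2/d})$. This is the solution of $nv(\tau)=1$.

**Theorem 4.1** *If $d\to\infty$ and $\log n=o(d^2)$, then*

$$R\sim\min\{1,r(\tau)\}.$$

*If in addition $r(\tau)\le1$, then for every $\lambda>1$ the maximal risk of $Q_{\lambda\tau}\mu_n$ is at most $(\lambda^k+o(1))R$. In particular, $R_{\rm ker}\sim R$ in this case.*

The smoothing parameter $\lambda\tau$ does not involve $C$, so no plug–in step is needed for minimax optimality.

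The theorem also gives the exact size of the curse of dimensionality. Let $0<\delta<1$ and let $n(\delta,d)$ be the smallest sample size for which $R\le\delta$. Since $R$ is nonincreasing in $n$,

$$\lim_{d\to\infty}\frac{\log n(\delta,d)}d=-\frac12\log\left(1-\exp\left\{-2(k!\,\delta/C)^{1/k}\right\}\right).$$

The exponential growth comes from measuring smoothness in $L_1$. Under the condition $\|\Lambda^kf\|_2\le C$, projection on the spherical harmonics of degree less than $l$ has risk at most $Cl^{-k}+((d+2)^l/n)^{1/2}$, and a polynomial sample size suffices.

**Theorem 4.2** *If $d\to\infty$ and $(\log n)/d\to\infty$, then*

$$(1-o(1))\max\{a_1,\,2^{-s}a_2\}\le R\le(1+o(1))\max\{a_1,\,e^{-s/10}a_2\}.$$

*If in addition $\log n\le d^2/(10s)$, then $R\sim C_s\,n^{-s/(s+d)}$.*

The two exponents have a simple interpretation. To reach the error $r$, a kernel estimator needs about $r^{-2}$ observations in each cap $\Gamma_t(x)$. The rough part of the density has mass of order $r$, and a nonlinear estimator needs only about one observation from this part in each cap. This means $r^{-1}$ observations per cap altogether.

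**Corollary 4.3** (i) *Let $d\to\infty$ and $(\log n)/d\to\infty$. Then $R_{\rm ker}\sim R$ if and only if $\log n=o(d^2)$.*

(ii) *Let first $n\to\infty$ and then $d\to\infty$. The lower and upper limits in $n$ of $n^{s/(2s+d)}R_{\rm ker}$ both tend to $C_s$. Those of $n^{s/(2s+d)}R$ lie between $2^{-s}C_s-o(1)$ and $e^{-s/10}C_s+o(1)$.*

The exact constant for $R$ in part (ii) remains open. The results follow from three lemmas, which are proved in Sections 7, 8 and 9.

**Lemma 4.4** *Let $t$ be bounded and $b_0=\min\{1,r(t)\}$. If $nb_0v(t)\preceq1$ and $\log n=O(d^2)$, then $R\ge(1-o(1))b_0$.*

**Lemma 4.5** *If $r(t)=O(2^{-d})$ and $nr(t)^2v(4t)\preceq1$, then $R\ge(1-o(1))r(t)$.*

**Lemma 4.6** *If $t\prec1$, $nr(t)v(t)\succ1$ and $nr(t)^2v(t)\succ e^{-d/10}$, then $R\le(1+o(1))r(t)$.*

**Proof of Theorem 4.1.** The estimator $\hat f=0$ shows that $R\le1$. By passing to subsequences we may assume that either $\tau\to\infty$ or $\tau$ is bounded. In the first case, Lemma 4.4 with a constant $t$ satisfying $r(t)=1$ gives $R\to1$. In the second case, Lemma 4.4 with $t=\tau$ gives the lower bound. The upper bound follows from (2) with $t=\lambda\tau$, because $r(\tau)\ge C_sn^{-s/d}=e^{-o(d)}$. □

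**Proof of Theorem 4.2 and Corollary 4.3.** We have

$$\log\frac{a_2}{a_1}=\frac{s^2\log n}{(s+d)(2s+d)}.\tag{4}$$

We again argue along subsequences, and use (3) to check the conditions of the lemmas.

If $a_1\ge2^{-s}a_2$, then $\log n=O(d^2)$, and Lemma 4.4 with $t=t_1$ gives the lower bound. Otherwise (4) implies $a_2\le C_s2^{-d}$, and Lemma 4.5 applies with $t=t_2/4$, for which $r(t)=2^{-s}a_2$.

If $\log n=o(d^2)$, then $a_1\sim a_2$, and the upper bound follows from Theorem 3.1. If $\log n\ge cd^2$ for some $c>0$, Lemma 4.6 applies with $t=\lambda\max\{t_1,e^{-1/5}t_2\}$ for every $\lambda>1$. The last assertion of Theorem 4.2 follows from (4).

Part (i) of the corollary follows from (4) and Theorems 3.1 and 4.2. For part (ii), apply these theorems to arbitrary sequences $n\ge\exp(d^3)$. □

## 5 The Proofs for Section 2

**Proof of Lemma 2.1.** (i) Under $\sigma$, the inner product $x'y$ has the density $c_d(1-z^2)^{d/2-1}$ on $[-1,1]$, where $c_d\ge1/2$. Multiplying this density by $z$ and integrating over $[e^{-t},1]$ gives the lower bound. For a cap of radius $\theta\le\pi/2$, the substitution $\sin\alpha=\sin\theta\sin\beta$ gives

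$$\int_0^\theta\sin^{d-1}\alpha\,d\alpha\le\sin^d\theta\int_0^{\pi/2}\sin^{d-1}\beta\,d\beta,$$

which proves the upper bound. The ratio $(1-e^{-2(1-\epsilon)t})/(1-e^{-2t})$ is at least $1-\epsilon$ by concavity. It is smaller than one and tends to $1-\epsilon$ as $t\to0$, so it is bounded away from one for bounded $t$.

(ii) Put $U_u=x'Y_u$. Since $\Lambda$ has eigenvalue one on linear functions, $e^uU_u$ is a martingale, with quadratic variation $(2/d)\int_0^ue^{2y}(1-U_y^2)dy$. Let $0<\delta\le1$, and stop the process at time $t$ or when $|e^uU_u-1|$ first reaches $\delta t$. Until then

$$U_u\ge e^{-u}-\delta t\ge1-2t,$$

so that $1-U_u^2\le4t$. The stopped martingale has quadratic variation at most $8e^{2t}t^2/d$. The exponential inequality for continuous martingales gives

$$\mathrm P\left(\sup_{u\le t}|e^uU_u-1|\ge\delta t\right)\le2\exp\left(-\delta^2e^{-2t}d/16\right).\tag{5}$$

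Choose $\delta=\epsilon e^{-t}$. Then $e^{-\epsilon t}\le1-\delta t$ and $1+\delta t\le e^{\epsilon t}$, and the assertion follows.

(iii) The heat kernel of the sphere is a decreasing function of the distance (Cheeger and Yau, 1981). Outside $\Gamma_{(1-\epsilon)t}(x)$ the density $P_t\delta_x$ is therefore at most $1/\sigma(\Gamma_{(1-\epsilon)t}(x))$, and by (i) the truncation has no effect there. By (ii), the mass inside this cap is $\prec1$. Finally, $\|\tilde P_t\|_2^2\le\|\tilde P_t\|_\infty$.

(iv) On a compact manifold of dimension $d$ with nonnegative Ricci curvature, a positive solution of $\partial p/\partial t=\Delta p$ satisfies $|\nabla p|^2/p-\Delta p\le(d/(2t))\,p$ (Li and Yau, 1986). In our time scale, with $p=P_t\delta_x$, this reads

$$\frac{|\nabla p|^2}p-\Delta p\le\frac{d^2}{2t}\,p.$$

Thus $\Lambda p\le(d/(2t))p$, and since $\int\Lambda p\,d\sigma=0$, we get $\|\Lambda p\|_1\le d/t$. Integration and the Schwarz inequality give $\|\nabla p\|_1\le d/\sqrt t$. The second assertion follows by moving $x$ along a geodesic.

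(v) On the spherical harmonics of degree $l$, the eigenvalue of $\Lambda$ is $\lambda_l=l(l+d-1)/d\ge\max\{l,l^2/d\}$. The multiplicities $m_l$ satisfy $\sum_lm_lz^l=(1+z)(1-z)^{-d}$, and $\|P_t\|_\infty=\sum_lm_le^{-t\lambda_l}$. This gives the first bound. Since $tl^2/d\ge l\sqrt t-d/4$, we also have

$$\|P_t\|_\infty\le2e^{d/4}\left(1-e^{-\sqrt t}\right)^{-d}.$$

The second bound follows because $e^{1/2}<2$. □

**Proof of Lemma 2.3.** Differentiation gives $\partial Q_t/\partial t=-t^{k-1}\Lambda^kP_t/(k-1)!$, and (1) follows by integration. Take $A=\sum_{j<k}(t\Lambda)^jP_{\epsilon t}/j!$. By Lemma 2.1 (iv), for $j\ge1$,

$$\|\Lambda^jP_u\|_1=\|(\Lambda P_{u/j})^j\|_1\le(jd/u)^j,\tag{6}$$

which gives the bound for $\|A\|_1$. □

**Proof of Lemma 2.4.** For any kernel $K$, the Schwarz inequality gives

$$\mathrm E\|K\xi\|_1\le\left(\mathrm E\|K\xi\|_2^2\right)^{1/2}\le N^{-1/2}\|K\|_2.\tag{7}$$

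By Lemma 2.1 (i) we can choose $\epsilon$ so that $Nv((1-\epsilon)t)\succ1$. Then, by Lemma 2.1 (iii),

$$\mathrm E\|P_t\xi\|_1\le2\|P_t-\tilde P_t\|_1+N^{-1/2}\|\tilde P_t\|_2\prec1.$$

The same conclusion holds with $(1-\epsilon)t$ in place of $t$. The assertion about $Q_t$ now follows from Lemma 2.3. □

**Proof of Lemma 2.5.** We may assume that $f$ is smooth. Let $Y_0=x$ and let $\zeta$ be the exit time from $\Gamma_u(x)$. Optional stopping of the martingale above gives $\mathrm Ee^\zeta\le e^u$, and hence $\mathrm E\zeta\le u$.

By Dynkin's formula, the average of $f$ over the boundary of $\Gamma_u(x)$ is $f(x)-\mathrm E\int_0^\zeta\Lambda f(Y_y)dy$. As a function of $x$, the last term is the convolution of $\Lambda f$ with a nonnegative kernel of mass $\mathrm E\zeta$. Its $L_1$ norm is therefore at most $Cu$. The average over $\Gamma_t(x)$ is a mixture of such boundary averages with $u\le t$, so the integrated bias is at most $Ct$. The variation is bounded by (7) and Lemma 2.1 (i). □

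**Proof of Lemma 2.6.** The first two assertions follow from Lemma 2.1 (i). In the mixture $V_t$, the times $u\le(1-3\epsilon)t$ have weight $(1-3\epsilon)^k\ge1-3k\epsilon$. For these times $P_u\delta_z$ gives mass $1-o(1)$ to $\Gamma(z)$, by Lemma 2.1 (ii). □

## 6 Proof of Theorem 3.1

**The upper bound.** Let $t=\lambda t_2$ with $\lambda>1$, and put $r=r(t)$. The remainder in (2) may now be larger than $r$, so the kernel has to be modified. By (3) we can choose $\epsilon$ so that $nr^2v((1-2\epsilon)t)\succ1$. Put $u=(1-\epsilon)t$. By (1),

$$Q_t-Q_{8t}=P_uB,\qquad B=\int_t^{8t}\frac{y^{k-1}}{(k-1)!}\Lambda^kP_{y-u}\,dy.\tag{8}$$

By (6) and the definition of $\mathbf F$,

$$\|B\|_1=O(d^k),\qquad\|Bf\|_1\le8^kr.\tag{9}$$

The eigenvalues of $Q_{8t}$ lie between $0$ and $2^ke^{-4t\lambda_l}$. Lemma 2.1 (v) and the inequality $v(t)\le(2t)^{d/2}$ therefore give

$$\|Q_{8t}\|_2^2\le4^k\|P_{8t}\|_\infty\le4^k\,2^{-d/2}/v(t).\tag{10}$$

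Let $K=Q_{8t}+\tilde P_uB$. Then $K1=1$, and

$$\|f-Kf\|_1\le\|f-Q_tf\|_1+\|P_u-\tilde P_u\|_1\|Bf\|_1\le(1+o(1))r.$$

Also $\|K\|_2^2\preceq1/v((1-2\epsilon)t)\prec nr^2$, so the variation is $o(r)$ by (7). Thus $R_{\rm ker}\le(\lambda^k+o(1))a_2$ for every $\lambda>1$.

**The lower bound.** Let $t=t_2$ and $r=a_2$. It suffices to consider a kernel $K$ whose maximal risk is at most $r$. Fix a small $\epsilon$ and use the notation of Lemma 2.6. By (3), $nr^2w\prec1$.

Fix $\eta\in S_d$ and put $g=V_tI_{\Gamma(\eta)}$, so that $0\le g\le1$ and $\int g\,d\sigma=w$. Let us first show that $Kg(\eta)\to0$. Let the observations be uniformly distributed. Since $1\in\mathbf F$, rotation invariance gives $\mathrm E|K\mu_n(\eta)-1|\le r$.

Mark each $X_i$ independently with probability $g(X_i)$, and let $J$ be the number of marks. Choose a complex number $\gamma$ with $|\gamma|=1$ and $|\gamma-1|=\min\{1,(nw)^{-1/2}\}$. Then

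$$\mathrm E\left[(K\mu_n(\eta)-1)\gamma^J\right]=(\gamma-1)\,(Kg(\eta)-w)\,(1+(\gamma-1)w)^{n-1}.$$

Here $|1+(\gamma-1)w|^2=1-w(1-w)|\gamma-1|^2\ge1-1/n$. Hence

$$|Kg(\eta)-w|\le2r\max\{1,\sqrt{nw}\}\to0.$$

It follows that the kernel $H=V_t-KV_t$, which has integral zero, satisfies

$$h\overset{def}{=}\int_{\Gamma(\eta)}H\delta_\eta\,d\sigma=g(\eta)-Kg(\eta)\ge1-4k\epsilon-o(1).$$

Let $\nu$ be the empirical measure of $N$ independent uniform points $Z_i$, and put $S=\bigcup_i\Gamma(Z_i)$. For every $x$,

$$\mathrm E\left[H\nu(x)I_{S^c}(x)\right]=-(1-w)^{N-1}h.$$

Since $H\nu$ has integral zero and $Nw\to0$, we get $\mathrm E\|H\nu\|_1\ge2(1-5k\epsilon)$ for large $d$.

Put $M=2+\|Q_t(\nu-\sigma)\|_1$. Then $\|\nu-Q_t\nu\|_1\le M$, and $\mathrm EM\to2$ by Lemma 2.4. So some realization of $\nu$ satisfies $\|H\nu\|_1\ge(1-6k\epsilon)M$. For this realization let

$$f=1-b+bV_t\nu,\qquad b=r/M.$$

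By (1), $f\in\mathbf F$. By Jensen's inequality, the risk at $f$ is at least $\|f-Kf\|_1=b\|H\nu\|_1\ge(1-6k\epsilon)r$. Since $\epsilon$ is arbitrary, the theorem follows. □

## 7 Proof of Lemma 4.4

A part of the mass will be hidden in narrow bumps, on one of two hemispheres. An estimator then pays once for missing the bumps, and once for not knowing from which hemisphere their mass was taken. Several observations coming from the same bump could reveal the hemisphere. This is prevented by matching moments, in the manner of Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016).

**Lemma 7.1** *There are finitely supported probability measures $\pi_0$ and $\pi_1$ on $[0,d^5]$ which have the same moments of orders up to $d^2$ and satisfy $\pi_0\{0\}\ge1-4/d$ and $\pi_1\{1\}\ge1-4/d$.*

**Proof.** Let $m=d^2$ and $x_i=d\,i^2$ for $i=0,\ldots,m$. Put $\ell_i=\prod_{j\ne i}(1-x_j)/(x_i-x_j)$. By Lagrange's formula, the signed measure $\delta_1-\sum_i\ell_i\delta_{x_i}$ annihilates the polynomials of degree at most $m$. We have $\ell_0>0$ and, for $i\ge1$,

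$$|\ell_i|\le\frac1{d\,i^2}\prod_{j\ne0,i}\frac{j^2}{|j^2-i^2|}=\frac1{d\,i^2}\cdot\frac{2(m!)^2}{(m-i)!(m+i)!}\le\frac2{d\,i^2}.$$

Thus $\sum_{i\ge1}|\ell_i|\le4/d$. The positive and negative parts of the signed measure have the same mass, which is at least one. Normalize them to get $\pi_1$ and $\pi_0$, respectively. □

We may assume that $n\ge d$, because $R$ is nonincreasing in $n$. Fix a small $\epsilon$, use the notation of Lemma 2.6, and put $b=(1-2\epsilon)b_0$.

**Two smooth densities.** Let $\chi$ be a smooth probability density with support in $]1,2[$. Fix $\eta\in S_d$ and put

$$\phi_\pm=\int\chi(y)P_{yT}\delta_{\pm\eta}\,dy.$$

Integration by parts gives $\|\Lambda^k\phi_\pm\|_1\le T^{-k}\int|\chi^{(k)}|$, and Lemma 2.1 (v) gives $\|\phi_\pm\|_\infty\le2(1-e^{-T})^{-d}$. Since $t$ is bounded and $Nw\prec1$, we can choose the constant $T$ so large that

$$\|\phi_\pm-Q_t\phi_\pm\|_1\le\epsilon,\qquad Nw\|\phi_\pm\|_\infty\to0.\tag{11}$$

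By Lemma 2.1 (ii), $V_t\phi_\pm$ has mass $1-o(1)$ on the hemisphere $\pm\eta'x>0$. Thus

$$\|V_t\phi_+-V_t\phi_-\|_1\to2.\tag{12}$$

**The priors.** There are two hypotheses, $\omega=+$ and $\omega=-$. For $i\in\{+,-\}$, let $\pi=\pi_1$ if $i=\omega$ and $\pi=\pi_0$ otherwise. Define

$$\nu_i=\pi\{0\}\phi_i+\sum_{x>0}\frac xN\sum_{z\in\Pi_{i,x}}\delta_z,$$

where the $\Pi_{i,x}$ are independent Poisson processes on $S_d$ with intensities $N\pi\{x\}x^{-1}\phi_i$. Put

$$F=1-b+\frac b2V_t(\nu_++\nu_-),\qquad f=F/\|F\|_1.$$

We have $\mathrm E\nu_i=\phi_i$ and $\mathrm{Var}(\int g\,d\nu_i)\le d^5N^{-1}\int g^2\phi_i\,d\sigma$. Hence, in probability, $\|\nu_i\|_1\to1$ and, by Lemma 2.4, $\|Q_t(\nu_i-\phi_i)\|_1\to0$. Also $\mathrm E\|\nu_{-\omega}-\phi_{-\omega}\|_1\le8/d$. Together with (11), these facts give

$$\|\nu_\omega-Q_t\nu_\omega\|_1\le2+\epsilon+o_P(1),\qquad\|\nu_{-\omega}-Q_t\nu_{-\omega}\|_1\le\epsilon+o_P(1).$$

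By (1), $\|\Lambda^kF\|_1\le(1-2\epsilon)(1+\epsilon+o_P(1))C$. Moreover $\|F\|_1=1+o_P(b)$. So $\|f-F\|_1=o_P(b)$, and $f\in\mathbf F$ with probability tending to one.

Let the data be a Poisson process with intensity $2nF$. With probability tending to one it has at least $n$ points. Given this event and $F$, a random selection of $n$ points is a sample from $f$. Let $\hat f$ be an arbitrary estimator applied to the selected points, and put $\hat f=0$ if there are too few points. The maximal risk of the estimator is at least

$$\frac12\sum_\omega\mathrm E_\omega\left[\|\hat f-f\|_1I_{\mathcal E}\right],\tag{13}$$

where $\mathcal E$ is the event that $f\in\mathbf F$ and there are at least $n$ points.

**The hypotheses cannot be distinguished.** Put $y=nb/N$. By assumption, $y\prec1$. An atom of weight $x/N$ at $z$ produces a Poisson number of points, with mean $yx$, which are independent with density $V_t\delta_z$.

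Let a group of type $(i,j)$ consist of $j$ independent points from $V_t\delta_z$, where $z$ is drawn from $\phi_i$. Apart from the uniform background, the data consist of independent groups. The numbers of groups of the types $(i,j)$, $j\ge1$, are independent Poisson variables with means

$$nb\int e^{-yx}\frac{(yx)^{j-1}}{j!}\,d\pi(x).$$

The value $x=0$ accounts for the term $\pi\{0\}\phi_i$, which produces only groups with $j=1$.

The law of the data depends on $\omega$ only through these means. The total variation distance between two Poisson laws is at most the difference of their means. Expand $e^{-yx}$ in a power series and use Lemma 7.1. The distance $\beta$ between the two laws of the data then satisfies

$$\beta\le2n\sum_{q>d^2}\frac{(2yd^5)^q}{q!}\to0,\tag{14}$$

because $2yd^5\prec1$ and $\log n=O(d^2)$.

**The loss.** Fix $\omega$. Let $\Pi^\circ$ consist of the atoms of $\Pi_{\omega,1}$ which produced no points. It is a Poisson process with intensity $e^{-y}N\pi_1\{1\}\phi_\omega$, and it is independent of the data. Put

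$$G=\frac b{2N}\sum_{z\in\Pi^\circ}V_t\delta_z,\qquad h_\omega=1-b+\frac b2V_t\phi_{-\omega},\qquad S=\bigcup_{z\in\Pi^\circ}\Gamma(z).$$

Then $\|G\|_1=b/2+o_P(b)$ and $G\le(b/2)V_t\nu_\omega$. Consequently $\|f-h_\omega-G\|_1=o_P(b)$. With $D=\hat f-h_\omega$,

$$\|D-G\|_1\ge\|D\|_1+\|G\|_1-2\int_S|D|\,d\sigma-2\int_{S^c}G\,d\sigma.$$

By Lemma 2.6, the last integral is at most $4k\epsilon\|G\|_1$. By (11), $\mathrm P(x\in S)\le Nw\|\phi_\omega\|_\infty\to0$, uniformly in $x$. Since $S$ is independent of $D$, Markov's inequality shows that $\int_S|D|\,d\sigma\le\epsilon\|D\|_1$ with probability tending to one. Thus, with probability tending to one,

$$\|\hat f-f\|_1\ge(1-9k\epsilon)\left(\|\hat f-h_\omega\|_1+\frac b2\right).\tag{15}$$

Put $\delta=\|h_+-h_-\|_1$, so that $\delta\sim b$ by (12). The triangle inequality gives $\sum_\omega\min\{\|\hat f-h_\omega\|_1,\delta\}\ge\delta$. Hence, by (14),

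$$\frac12\sum_\omega\mathrm E_\omega\min\{\|\hat f-h_\omega\|_1,\delta\}\ge\frac\delta2(1-\beta)\sim\frac b2.$$

The truncated losses are at most $b$, so removing events of probability $o(1)$ changes these expectations by $o(b)$. By (15), the quantity (13) is at least $(1-9k\epsilon-o(1))b$. Since $\epsilon$ is arbitrary, the lemma follows. □

## 8 Proof of Lemma 4.5

The method of Assouad (1983) is used, with random centers. Put $r=r(t)$ and note that $t\prec1$. Fix a small $\epsilon$, and put $u=(1-\epsilon)t$, $N=\lceil1/v(2u)\rceil$ and $b=(1-\epsilon)r$.

Let $Z_1,\ldots,Z_N$ be uniform points and $\omega_1,\ldots,\omega_N$ symmetric random signs, all independent. Put $h_i=V_t\tilde P_t\delta_{Z_i}$, $\bar h=\|\tilde P_t\|_1\le1$, and

$$f=1+\frac bN\sum_{i=1}^N\omega_i(h_i-\bar h).$$

Let $\mathcal E$ be the event that $f\in\mathbf F$ and $f\ge1/2$. We first show that $\mathrm P(\mathcal E)\to1$.

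Let $\xi=N^{-1}\sum_i\omega_i\delta_{Z_i}$. By (1), $\|\Lambda^kf\|_1\le(1-\epsilon)C(1+\|Q_t\tilde P_t\xi\|_1)$. Since $Nv((2-\epsilon)t)\succ1$, Lemmas 2.1 (iii), 2.3 and 2.4 give

$$\mathrm E\|Q_t\tilde P_t\xi\|_1\le\|A\|_1\left(\|P_t-\tilde P_t\|_1+\mathrm E\|P_{(2-\epsilon)t}\xi\|_1\right)\to0.$$

Let $\nu$ be the empirical measure of the $Z_i$. The relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), applied to half–spaces of $\mathbf R^{d+1}$, gives

$$\mathrm P\left(\nu(\Gamma)-\sigma(\Gamma)>\delta\sqrt{\nu(\Gamma)}\text{ for some cap }\Gamma\right)\le4(2N+1)^{d+2}e^{-N\delta^2/4}.$$

So, with probability tending to one, $\nu(\Gamma)\le2\sigma(\Gamma)+d^2N^{-1}\log N$ for all caps. The level sets of $\tilde P_t\delta_x$ are caps. Integration over the levels gives

$$\|\tilde P_t\nu\|_\infty\le2+2d^3\,\frac{v(2u)}{v(u)}\log N\preceq2^{d/2}\log(1/t).$$

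Since $b\log(1/t)\preceq2^{-d}$, we get $\|f-1\|_\infty\le b(1+\|\tilde P_t\nu\|_\infty)\to0$. Thus $\mathrm P(\mathcal E)\to1$.

Let $S_i$ be the set of points of $\Gamma_{(2-3\epsilon)t}(Z_i)$ which belong to none of the caps $\Gamma_{(2-3\epsilon)t}(Z_j)$, $j\ne i$. The sets $S_i$ are disjoint. Put $M_i=\int_{S_i}(h_i-\bar h)d\sigma$, so that $|M_i|\le1$. As in the proof of Lemma 2.6, $h_i$ gives mass at least $(1-4\epsilon)^k-o(1)$ to its own cap. Since $Nv((2-3\epsilon)t)\to0$, we have $\mathrm EM_i\ge1-5k\epsilon$ for large $d$.

Let $\mathcal E_i$ be the event that $\mathcal E$ holds for both values of $\omega_i$. Its probability does not depend on $i$ and tends to one. On $\mathcal E_i$, the $\chi^2$ divergence between the two densities, multiplied by $n$, is at most

$$\frac{8nb^2}{N^2}\|\tilde P_t\|_2^2\preceq nr^2\,\frac{v(2u)^2}{v(u)}\preceq nr^2v(4u)\prec1.$$

The total variation distance between the two laws of the sample therefore tends to zero uniformly. On $S_i$ the two densities are at $L_1$ distance at least $2b|M_i|/N$. So for any estimator, on $\mathcal E_i$, the average over $\omega_i$ of the expected loss on $S_i$ is at least $(1-o(1))b|M_i|/N$.

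Summing over $i$ and taking expectations gives $\mathrm E[\|\hat f-f\|_1I_{\mathcal E}]\ge(1-5k\epsilon-o(1))b$. Since $\epsilon$ is arbitrary, the lemma follows. □

## 9 Proof of Lemma 4.6

The gain over kernel estimators comes from the following lemma. It says that a function $P_u\psi$ can be approximated by a kernel of small $L_2$ norm, with an exponentially small error in the mean square with respect to any sufficiently smoothed distribution.

**Lemma 9.1** *Let $u\prec1$ and $T=d^6u$. For large $d$ there is a kernel $G$ with $\|G\|_2^2\le e^{-d/10}/v(u)$ such that*

$$\int(P_u\psi-G\psi)^2\,P_T\nu\,d\sigma=O(e^{-d/10}),$$

*uniformly over functions $|\psi|\le1$ and probability measures $\nu$.*

**Proof.** Let $\Pi$ be the projection on the spherical harmonics of degree at most $L=\lfloor d/\sqrt{20u}\rfloor$. The operator $(I-\Pi)P_u$ has norm at most $e^{-d/20}$ on $L_2$. The rank of $\Pi$ is at most

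$$2\binom{L+d}d\preceq\left(\frac{e^2}{20u}\right)^{d/2}\le\frac{(e^2/10)^{d/2}}{v(u)}\prec\frac{e^{-d/10}}{v(u)}.$$

Put $\rho=3\sqrt u$. Let $O_z$ and $O_z^*$ be the geodesic balls with center $z$ and radii $d\rho$ and $(d+1)\rho$, and put $a=\sigma(O_z)$. The measure of a ball of radius $\theta$, divided by $\theta^d$, is nonincreasing in $\theta$. Hence $\sigma(O_z^*)\le ea$. Put $\psi_z=\psi I_{O_z^*}$ and define

$$G\psi(x)=\frac1a\int_{O_x}\Pi P_u\psi_z(x)\,d\sigma(z).$$

The kernel of $G$ is that of $\Pi P_u$ multiplied by $\sigma(O_x\cap O_y^*)/a\in[0,1]$. Thus $\|G\|_2^2$ is at most the rank of $\Pi$.

By (5) with $\delta=1$, the mass of $P_u\delta_x$ at distance more than $\rho$ from $x$ is at most $2e^{-d/17}$. So $|P_u\psi-P_u\psi_z|\le2e^{-d/17}$ on $O_z$. Also $\|(I-\Pi)P_u\psi_z\|_2^2\le ea\,e^{-d/10}$. Therefore

$$\int_{O_z}(P_u\psi-\Pi P_u\psi_z)^2d\sigma=O(a\,e^{-d/10}).$$

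By Jensen's inequality and Fubini's theorem, the integral in the lemma is at most

$$O(e^{-d/10})\int\sup_{O_z}P_T\nu\;d\sigma(z).$$

It suffices to bound the last integral for $\nu=\delta_\eta$. The level sets of $P_T\delta_\eta$ are balls, and taking the supremum increases their radii by $d\rho$. The measure of a ball of radius at least $d^2\rho$ is thereby multiplied by at most $e$, so these levels contribute at most $e$. By Lemma 2.1 (i) and (v), the remaining levels contribute at most

$$\|P_T\|_\infty(2d^2\rho)^d\le(72/d^2)^{d/2}\le1.\qquad\square$$

Put $r=r(t)$. By the assumptions and Lemma 2.1 (i), we can choose $\epsilon$ so that $N=\lceil1/v((1-2\epsilon)t)\rceil$ satisfies

$$N\prec nr,\qquad Ne^{-d/10}\prec nr^2.\tag{16}$$

Let $u=(1-\epsilon)t$ and let $B$ be as in (8). The bounds (9) and (10) remain valid, and

$$Q_tf=Q_{8t}f+P_uBf.$$

The first term is estimated by $Q_{8t}\mu_n$, with error $o(r)$ by (7), (10) and (16). Since $\|f-Q_tf\|_1\le r$, it remains to estimate $P_uBf$ with error $o(r)$.

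**A finite set of candidates.** We use Maurey's sampling argument (Pisier, 1981). Let $\mathcal X$ be a maximal subset of $S_d$ whose points are at distance at least $\sqrt u/d^2$ from each other. By Lemma 2.1 (i), $|\mathcal X|\le d^{3d}N$ for large $d$. Let $\mathcal N$ be the set of functions

$$\frac{8^kr}N\sum_{i=1}^N\pm P_u\delta_{x_i},\qquad x_i\in\mathcal X.$$

Counting multisets gives $|\mathcal N|\le\binom{N+2|\mathcal X|}N\le\exp(d^2N)$ for large $d$.

Move the mass of $Bf$ to the nearest points of $\mathcal X$. By (9) and Lemma 2.1 (iv), this changes $P_uBf$ by at most $8^kr/d$ in $L_1$. The moved measure, divided by $8^kr$, is a convex combination of the measures $\pm\delta_x$, $x\in\mathcal X$. Draw $N$ of these independently according to their weights. Since $Nv(u)\succ1$, Lemma 2.4 applies to the centered average and shows that

$$\min_{g\in\mathcal N}\|g-P_uBf\|_1=o(r).$$

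**The estimator.** Following Yatracos (1985), let $\Psi=\{\mathrm{sign}(g_1-g_2):g_1,g_2\in\mathcal N\}$, and let $\hat g$ minimize

$$\max_{\psi\in\Psi}\left|\int\psi\,(g-P_uB\mu_n)\,d\sigma\right|$$

over $g\in\mathcal N$. Put $Z=\max_{\psi\in\Psi}|\int P_uB\psi\;d(\mu_n-f)|$. For $g\in\mathcal N$, the choice $\psi=\mathrm{sign}(\hat g-g)$ gives $\|\hat g-g\|_1\le2\|g-P_uBf\|_1+2Z$. Hence

$$\|\hat g-P_uBf\|_1\le o(r)+2Z.$$

We have $|B\psi|\le\|B\|_1=O(d^k)$. So it suffices to prove that

$$\mathrm E\max_{\psi\in\Psi'}\left|\int P_u\psi\;d(\mu_n-f)\right|\prec r\tag{17}$$

for every set $\Psi'$ of at most $\exp(2d^2N)$ functions bounded by one.

**Proof of (17).** Let $G$ and $T$ be as in Lemma 9.1. Let $[G\psi]$ be $G\psi$ truncated to $[-1,1]$, and write $P_u\psi=[G\psi]+q_\psi$.

Let $\omega_i$ be independent symmetric signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor two. With (7) and (16) they give

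$$\mathrm E\max_\psi\left|\int[G\psi]\,d(\mu_n-f)\right|\le4\,\mathrm E\left\|\frac1n\sum_{i=1}^n\omega_iG\delta_{X_i}\right\|_1\le\frac{4\|G\|_2}{\sqrt n}\prec r.$$

The remainder satisfies $|q_\psi|\le\min\{2,|P_u\psi-G\psi|\}$. By Lemma 2.3, $\|f-Q_{2T}f\|_1\le r(2T)\preceq r$, and $|Q_{2T}f|\le P_T|Af|$ with $\|Af\|_1=O(d^k)$. Lemma 9.1 now gives

$$\int q_\psi^2f\,d\sigma\le4\|f-Q_{2T}f\|_1+\int q_\psi^2\,P_T|Af|\,d\sigma\preceq r+e^{-d/10}.$$

For $M$ functions bounded by two and with variances at most $V$, Bernstein's inequality bounds the expected maximal deviation of the sample means by a constant times $(V\log(2M)/n)^{1/2}+\log(2M)/n$. Thus, by (16),

$$\mathrm E\max_\psi\left|\int q_\psi\,d(\mu_n-f)\right|\preceq\left(\frac{N(r+e^{-d/10})}n\right)^{1/2}+\frac Nn\prec r.$$

This proves (17). The estimator $Q_{8t}\mu_n+\hat g$ therefore has maximal risk at most $(1+o(1))r$. □

## References

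[1] Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I* **296** 1021–1024.

[2] Baldi, P., Kerkyacharian, G., Marinucci, D., and Picard, D. (2009). Adaptive density estimation for directional data using needlets. *Ann. Statist.* **37** 3362–3395.

[3] Biroli, G. and Mézard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

[4] Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9** 323–375.

[5] Cheeger, J. and Yau, S.-T. (1981). A lower bound for the heat kernel. *Comm. Pure Appl. Math.* **34** 465–480.

[6] Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

[7] Hall, P., Watson, G. S., and Cabrera, J. (1987). Kernel density estimation with spherical data. *Biometrika* **74** 751–762.

[8] Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* **39** 752–772.

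[9] Klemelä, J. (n.d.). Integrated risk of the kernel estimator with spherical data. Manuscript, Rolf Nevanlinna Institute, University of Helsinki.

[10] Klemelä, J. (2000). Estimation of densities and derivatives of densities with directional data. *J. Multivariate Anal.* **73** 18–40.

[11] Klemelä, J. (2003). Lower bounds for the asymptotic minimax risk with spherical data. *J. Statist. Plann. Inference* **113** 113–136.

[12] Korostelev, A. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli* **5** 1099–1118.

[13] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[14] Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

[15] Li, P. and Yau, S.-T. (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.* **156** 153–201.

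[16] Lu, W., Ding, J., Zhang, H., and Lin, Q. (2024). On the Pinsker bound of inner product kernel regression in large dimensions. arXiv:2409.00915.

[17] McDonald, D. J. (2017). Minimax density estimation for growing dimension. arXiv:1702.08895.

[18] Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

[19] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé V. École Polytechnique, Palaiseau.

[20] Wand, M. P. and Schucany, W. R. (1990). Gaussian-based kernels. *Canad. J. Statist.* **18** 197–204.

[21] Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* **62** 3702–3720.

[22] Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21** 163–179.

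[23] Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.
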